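# An Elementary Proof of Solution Existence in Bifunction-Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Sach proved that the bifunction-set optimization problem has a solution under closedness, convexity and coercivity assumptions on a suitable convex subset of the constraint set. His proof rests on the KKM–Fan lemma. We give a short, self-contained proof of the same theorem, under the same assumptions, that uses no fixed point or intersection theorem. The problem is reduced to one system of polynomial equations, which has a real solution because a real matrix of odd order has a real eigenvalue.

**Keywords** Bifunction-set optimization · Ky Fan inequality · Solution existence · Commuting operators

**Mathematics Subject Classification** 90C31 · 49J40 · 47H10

## 1 Introduction

The bifunction-set optimization problem, introduced by Sach [1], contains Kuroiwa's set optimization problems [2] and a class of vector Ky Fan inequalities. Theorem 3.1 of [1] asserts that it is solvable under closedness, convexity and coercivity assumptions. The proof in [1] applies the KKM–Fan lemma (Lemma 1 of [3]) to an auxiliary map. That lemma is deduced from the KKM lemma [4], which is in turn deduced from Sperner's lemma by triangulating a simplex and passing to a limit. One may instead use a partition of unity and Brouwer's theorem, as in [5]. However, Sach's theorem implies Brouwer's theorem in a few lines (Corollary 3.1 below). In both approaches, therefore, the main difficulty lies in the quoted result.

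Several elementary treatments of this difficulty are known. In [6], Brouwer's theorem is obtained from a labeling theorem for cubical grids, proved in six lemmas, and a limit argument. In [7], the KKM lemma is obtained in Theorem A.1 from a combinatorial lemma, proved by path following, and again a limit argument. The analytic proofs of Brouwer's theorem in [8,9] work with Jacobians and multiple integrals.

The earlier work closest to ours is algebraic. By a theorem going back to Behrend [10], $m$ real forms of odd degree in $m+1$ variables have a nontrivial common real zero. Together with polynomial approximation, this yields the Borsuk–Ulam theorem, and hence Brouwer's theorem; see [11–13]. The usual algebraic proofs of Behrend's theorem use Bézout's theorem or, as in [13], the dimension and multiplicity of graded algebras.

This paper shows that Sach's theorem needs only the special system
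$$s_i^d=g_i(s_1,\dots,s_m),\qquad i=1,\dots,m,$$
where $d$ is odd and exceeds the degrees of the polynomials $g_i$. Linear algebra shows that this system has a real solution. At a solution, $s_i$ and $g_i$ have the same sign, and for suitable $g_i$ this gives the theorem at once. The proof involves no triangulation, path following, integration or sequence of approximate solutions. Besides basic topology and linear algebra, it uses only the Weierstrass approximation theorem, and even this can be avoided (Remark 3.2).

## 2 Preliminaries

Let $C$ be a convex cone of a topological vector space $Y$, with $0\in C$, so that $C+C=C$. For nonempty sets $A_1,A_2\subset Y$, we write
$$A_1\le^u A_2\iff A_1\subset A_2-C.$$
The domain $\operatorname{dom}G$ of a set-valued map $G$ is the set of points at which its value is nonempty. Its image $\operatorname{im}G$ is the union of its values. We need two notions used in [1].

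**Definition 2.1** Let $Z$ be a topological space, and let $G:Z\rightrightarrows Y$ have nonempty values.

(i) $G$ is $(-C)$-usc if, for each $x_0\in Z$ and each open set $W\supset G(x_0)$, we have $G(x)\subset W-C$ for all $x$ near $x_0$.

(ii) $G$ is $(-C)$-lsc if, for each $x_0\in Z$ and each open set $W$ meeting $G(x_0)$, the set $G(x)$ meets $W+C$ for all $x$ near $x_0$.

**Definition 2.2** Let $Z$ be a convex set, and let $G,H:Z\rightrightarrows Y$ have nonempty values. The pair $(G,H)$ is properly $C$-quasiconcave–quasiconvex on $Z$ if, whenever $\eta_1,\eta_2\in Z$, $\eta\in[\eta_1,\eta_2]$, $y_1\in G(\eta_1)$ and $y_2\in G(\eta_2)$, some $j\in\{1,2\}$ satisfies
$$y_j\in G(\eta)-C\quad\text{and}\quad H(\eta)\subset H(\eta_j)-C.$$

The Weierstrass theorem states that a continuous real function on a compact cube of $\mathbb R^m$ can be approximated uniformly by polynomials. Our main tool is the following lemma.

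**Lemma 2.1** *Let $g_1,\dots,g_m$ be real polynomials in $s=(s_1,\dots,s_m)$. Then there exist an odd positive integer $d$ and a point $t\in[-2,2]^m$ such that $t_i^d=g_i(t)$ for all $i$.*

*Proof* Choose $k\ge0$ and $\gamma$ such that each $g_i$ has degree at most $k$, and the absolute values of its coefficients sum to at most $\gamma$. Fix an odd $d>k$ with $2^{d-k}>\gamma$, and put $f_i:=s_i^d-g_i$. Consider the polynomials
$$s_1^{\alpha_1}\cdots s_m^{\alpha_m}\,f_1^{\beta_1}\cdots f_m^{\beta_m},\qquad 0\le\alpha_i<d,\quad \beta_i\ge0. \tag{1}$$
Each equals the monomial $\prod_i s_i^{\alpha_i+d\beta_i}$ plus terms of lower total degree. By division with remainder, every monomial occurs in this way exactly once. Hence the polynomials (1) form a basis of $\mathbb R[s]$. Multiplication by $f_i$ raises $\beta_i$ by one, so the ideal $I$ generated by $f_1,\dots,f_m$ is the span of the basis elements with $\beta\ne0$. Thus $\mathbb R[s]/I$ has the odd dimension $d^m$.

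Multiplication by $s_1,\dots,s_m$ defines commuting operators $T_1,\dots,T_m$ on $\mathbb R[s]/I$, and $f_i(T_1,\dots,T_m)=0$. Among the odd-dimensional subspaces invariant under all these operators, take one, $L$, of least dimension. The restriction $T_i|_L$ has a real eigenvalue $t_i$, since its characteristic polynomial has odd degree. The kernel and the image of $(T_i-t_i)|_L$ are invariant under every $T_j$. The image is a proper subspace of $L$, so its dimension is even. The kernel therefore has odd dimension, and so equals $L$. Thus each $T_i$ acts on $L\neq\{0\}$ as the scalar $t_i$, which gives $f_i(t)=0$ for all $i$.

Finally, let $r:=\max_i|t_i|$. If $r>2$, then $r^d=\max_i|g_i(t)|\le\gamma r^k$, contrary to $2^{d-k}>\gamma$. □

**Remark 2.1** The ingredients of Lemma 2.1 are known. Solvability of the system is a special case of Behrend's theorem. The dimension count and the use of multiplication operators are standard in the theory of Gröbner bases [14]. Adding high powers of the variables to obtain such a system is a device used in polynomial optimization [15]. The kernel-and-image argument is taken from Derksen [16].

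## 3 Proof of the Existence Result

Throughout this section, $K$ is a nonempty subset of a Hausdorff topological vector space $X$, and $C$ is a pointed closed convex cone of a topological vector space $Y$. The maps $F_1,F_2:K\times K\rightrightarrows Y$ have nonempty values. The problem of [1] is the following.

**Problem (u-BSOP):** Find $x\in K$ such that, for every $\eta\in K$,
$$F_1(x,\eta)\le^uF_2(x,\eta)\ \Longrightarrow\ F_2(x,\eta)\le^uF_1(x,\eta).$$

For $x\in K$, let
$$\mathcal D_{12}(x):=\{\eta\in K:F_1(x,\eta)\le^uF_2(x,\eta)\}.$$
Given a convex set $K'\subset K$ and points $x,\eta\in K'$, let
$$N(x):=\{\eta'\in K':F_2(x,\eta')\not\le^uF_1(x,\eta')\},\qquad P(\eta):=\{x'\in K':\eta\in N(x')\}.$$

The theorem allows several alternative hypotheses, and the next two propositions reduce them to a single case. They correspond to Propositions 3.3 and 3.4 of [1]. The first proof follows [1]; the second is omitted there.

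**Proposition 3.1** *Consider the following conditions, each required for all $x\in K'$:*

(a) *$x\notin\operatorname{conv}N(x)$;*

(b) *$N(x)$ is convex, and $F_2(x,x)\le^uF_1(x,x)$;*

(c) *the pair $(F_2(x,\cdot),F_1(x,\cdot))$ is properly $C$-quasiconcave–quasiconvex on $K'$, and $F_2(x,x)\le^uF_1(x,x)$.*

*Then* (c) ⇒ (b) ⇒ (a).

*Proof* Under (b), $x\notin N(x)=\operatorname{conv}N(x)$, which is (a). Assume (c), and let $\eta_1,\eta_2\in N(x)$ and $\eta\in[\eta_1,\eta_2]$. Pick $y_i\in F_2(x,\eta_i)$ outside $F_1(x,\eta_i)-C$, and take $j$ as in Definition 2.2. If $\eta\notin N(x)$, then
$$y_j\in F_2(x,\eta)-C\subset F_1(x,\eta)-C\subset F_1(x,\eta_j)-C,$$
contrary to the choice of $y_j$. So $N(x)$ is convex. □

**Proposition 3.2** *Let $\eta\in K'$. Suppose that, as maps on $K'$, $F_2(\cdot,\eta)$ is $(-C)$-lsc and $F_1(\cdot,\eta)$ is $(-C)$-usc and compact-valued. Then $P(\eta)$ is open in $K'$.*

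*Proof* Let $x_0\in P(\eta)$, and pick $y\in F_2(x_0,\eta)$ outside $M:=F_1(x_0,\eta)-C$. As the sum of a compact set and a closed set, $M$ is closed. So $y+V-V$ misses $M$ for some open neighborhood $V$ of $0$. Since $M-C=M$, the sets $y+V+C$ and $M+V$ are disjoint. For all $x\in K'$ near $x_0$, the set $F_2(x,\eta)$ meets the first of them, while $F_1(x,\eta)-C$ lies in the second. Hence $x\in P(\eta)$. □

We can now prove Theorem 3.1 of [1] in full.

**Theorem 3.1** (Sach) *Suppose that, if $\operatorname{dom}\mathcal D_{12}=K$, then there is a convex set $K'$ with $\operatorname{im}\mathcal D_{12}\subset K'\subset K$ and the following properties.*

(i) *For each $\eta\in K'$, either the set $\{x\in K':F_2(x,\eta)\le^uF_1(x,\eta)\}$ is closed in $X$, or $K'$ is closed in $X$ and the assumptions of Proposition 3.2 hold.*

(ii) *At least one of conditions* (a)–(c) *of Proposition 3.1 holds.*

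(iii) (Coercivity condition) *There is a nonempty compact set $A\subset K'$ such that every finite set $\mathcal U\subset K'$ lies in a nonempty compact convex set $B\subset K'$ with the following property: for each $x\in B\setminus A$, some $\eta\in B$ satisfies $F_2(x,\eta)\not\le^uF_1(x,\eta)$.*

*Then Problem (u-BSOP) has a solution.*

*Proof* Suppose that there is no solution. Then, for each $x\in K$, some $\eta\in\mathcal D_{12}(x)$ satisfies $F_2(x,\eta)\not\le^uF_1(x,\eta)$. In particular, $\operatorname{dom}\mathcal D_{12}=K$, so $K'$ exists and contains all these points $\eta$. The sets $P(\eta)$, $\eta\in K'$, therefore cover $K'$. They are open in $K'$ by (i) and Proposition 3.2. Condition (a) holds by (ii) and Proposition 3.1.

*Step 1: A finite cover.* Choose a finite set $\mathcal U\subset K'$ such that the sets $P(\eta)$, $\eta\in\mathcal U$, cover $A$, and take $B\supset\mathcal U$ from (iii). The sets $P(\eta)$, $\eta\in B$, cover both $A$ and $B\setminus A$. Since $B$ is compact, there are $\eta_1,\dots,\eta_m\in B$ with
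$$B\subset P(\eta_1)\cup\dots\cup P(\eta_m). \tag{2}$$

*Step 2: The polynomials.* Let $Q:=[-2,2]^m$ and $S:=\{s\in Q:\max_i s_i\ge1\}$. Writing $s_i^+:=\max\{s_i,0\}$, define a continuous map $p:S\to B$ and closed sets $E_i$ by
$$p(s):=\frac{\sum_i s_i^+\eta_i}{\sum_i s_i^+},\qquad E_i:=\{s\in S:p(s)\notin P(\eta_i)\}.$$
By (a), $E_i$ contains the $i$th unit vector, so it is nonempty. By (2), the sets $E_i$ have no common point. Hence the continuous function $\max_i\operatorname{dist}(s,E_i)$ has a positive minimum $3\delta$ on $Q$. Choose polynomials $g_i$ that differ from $\delta^{-1}\operatorname{dist}(\cdot,E_i)-1$ by less than $1$ on $Q$. Then
$$g_i<0\ \text{ on }E_i\ \ (i=1,\dots,m),\qquad \max_i g_i>1\ \text{ on }Q. \tag{3}$$

*Step 3: Comparing signs.* Lemma 2.1 gives an odd $d$ and a point $t\in Q$ with $t_i^d=g_i(t)$ for all $i$. By (3), some $t_i$ exceeds $1$, so $t\in S$. Put $x:=p(t)$. Whenever $t_i>0$, we have $g_i(t)>0$, so $t\notin E_i$, that is, $\eta_i\in N(x)$. But $x$ is a convex combination of the points $\eta_i$ with $t_i>0$. Thus $x\in\operatorname{conv}N(x)$, contradicting (a). □

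**Remark 3.1** The proof does not use the Hausdorff property of $X$ or the pointedness of $C$. In (i), closedness relative to $K'$ suffices. Step 1 is the familiar covering argument for this coercivity condition, which [1] traces to Park [17].

**Remark 3.2** The Weierstrass theorem serves only to obtain (3), and explicit polynomials do the same. Cover $Q$ by finitely many open Euclidean balls centered in $Q$, each assigned an index $i$ such that its closure misses $E_i$. To the ball with center $z$ and radius $\rho$, attach the polynomial
$$q(s):=1+\frac{\rho^2-\|s-z\|^2}{16m}.$$
It is positive on $Q$, exceeds $1$ in the ball, and has maximum less than $1$ on the corresponding compact set $E_i$. Let $g_i:=-1+2\sum q^{\ell}$, where the sum runs over the balls with index $i$. Then (3) holds for all large $\ell$.

The following standard consequence shows that every proof of Theorem 3.1 must either quote or establish a result as strong as Brouwer's theorem.

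**Corollary 3.1** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Then every continuous map $f:K\to K$ has a fixed point.*

*Proof* Take $Y=\mathbb R$, $C=\mathbb R_+$, $F_2\equiv\{0\}$ and $F_1(x,\eta)=\{\langle x-f(x),\eta-x\rangle\}$. With $K'=A=B=K$, conditions (i), (b) and (iii) hold. Let $x$ be a solution of Problem (u-BSOP), and let $\eta=f(x)$. Then $F_1(x,\eta)=\{-\|x-f(x)\|^2\}\le^u\{0\}$. The reverse relation follows, and it gives $f(x)=x$. □

**Remark 3.3** If Brouwer's theorem is granted, Lemma 2.1 and Steps 2 and 3 can be replaced by the classical argument of [5]. That version is shorter on the page, but it omits the difficult part. The simplification claimed here concerns complete proofs: Lemma 2.1 and Steps 2 and 3 replace the whole chain from fine triangulations and Sperner's lemma, through the KKM lemma, to the KKM–Fan lemma.

## 4 Conclusions

Sach's existence theorem, with all its alternative closedness and convexity hypotheses and its coercivity condition, follows from a finite covering argument and the solvability of one polynomial system. The idea of combining odd degree with polynomial approximation comes from the algebraic proofs of the Borsuk–Ulam theorem. Our contribution is the direct reduction to the system $s_i^d=g_i(s)$, which we have not seen used for this purpose. It makes both the Borsuk–Ulam theorem and the general theory of odd-degree forms unnecessary, and leaves only a dimension count and a real eigenvalue.
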